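\documentclass[preprint,3p,times]{elsarticle}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks,citecolor=blue,urlcolor=blue]{hyperref}
\newtheorem{thm}{Theorem}
\newtheorem{defin}{Definition}
\newtheorem{lem}{Lemma}
\newtheorem{assum}{Assumption}
\newtheorem{rem}{Remark}
\newtheorem{cor}{Corollary}
\newtheorem{Ex}{Example}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\journal{}
\begin{document}
\begin{frontmatter}
\title{Limits of identifiability in latent class analysis with weighted responses}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{abstract}
Qing's weighted latent class model (WLCM) prescribes the mean response of each of $K$ classes to each item and leaves the response distributions free. Its guarantee for estimating these means needs a mean matrix of rank $K$ and a signal that grows with the number of subjects. We determine how far this can be improved when the items are fixed. Suppose that $\sigma$ bounds either all absolute means or all standard deviations, and that every two classes differ in mean by at least $\delta\sigma$ on at least $m$ items, where $0<\delta\le1$. We construct such models with $m$ of order
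\[
\min\Big\{K,\ \frac{\log K}{\delta\log(e/\delta)}\Big\}
\]
whose means cannot be identified from any number of subjects. We then prove that a larger constant multiple of this quantity always suffices, for arbitrary class-conditional distributions and with no rank condition. Earlier arguments need order $\min\{K,\delta^{-2}\log K\}$. For separation in truncated $\ell_p$ distance, we obtain the order of the threshold for every $p\ne1$, and determine it within a factor $\log\log K$ for $p=1$. When the standard deviations are at most $\sigma$ and every item separates all classes by $\delta\sigma$, the number of items needed is $\min\{2K-1,4/\delta\}$ up to an additive constant.
\end{abstract}
\end{frontmatter}

\section{Introduction}\label{sec1}
A latent class model explains the dependence among a subject's responses by one unobserved group label, given which the responses are independent \citep{goodman}. Ratings, counts and signed scores call for a version that is not tied to binary data. Qing \citep{qing} proposed the weighted latent class model (WLCM) for this purpose. In it, the $N\times J$ response matrix $R$ has independent entries with an arbitrary distribution, and $\E R=Z\Theta'$. Here $Z$ assigns the $N$ subjects to $K$ classes, and $\Theta$ is the $J\times K$ matrix of class means.

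Let $\rho$ be the largest absolute mean, $\gamma$ the largest variance and $N_{\min}$ the smallest class size. Theorem 1 of \citep{qing} bounds the relative error of a spectral estimator of $\Theta$ by a constant times
\[
\sqrt{\frac{\gamma K\max(N,J)\log(N+J)}{\rho^2N_{\min}J}}.
\]
It assumes $\mathrm{rank}(\Theta)=K$, and its proof uses that the $K$-th singular value of $\Theta/\rho$ has order $\sqrt J$. The bound tends to zero only if $J\rho^2/\gamma$ grows faster than $K^2\log N$. It is therefore silent about a fixed questionnaire given to more and more people. Sharp results on recovering labels \citep{loffler,dreveton,lyu} also need a diverging signal. We ask how much the classes must differ for $\Theta$ to be learnable when the labels may not be.

Generic binary models are identifiable from $O(\log K)$ items \citep{allman}, by Kruskal's theorem \citep{kruskal}, but this does not say which models are exceptional. In the worst case, $2K-1$ items that separate all classes are necessary and sufficient \citep{teicher,tahmasebi}; see \citep{vandermeulen,gordon24} for related results. Gordon and Schulman \citep{gordon21} and Lovitz and Petrov \citep{lovitz} allow different pairs of classes to differ on different items. The theorem of \citep{lovitz} implies that $2K-1$ items per pair suffice. These criteria ignore the size of the differences. If each difference is at least $\delta$ standard deviations, then $O(\delta^{-2}\log K)$ items per pair also suffice, by the standard argument that the classes have nearly disjoint supports. Thus the best sufficient condition that we know of has order $\min\{K,\delta^{-2}\log K\}$. We show that the true order is
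\begin{equation}\label{mstar}
m^*(K,\delta)=\min\Big\{K,\ \frac{\log K}{\delta\log(e/\delta)}\Big\},\qquad 0<\delta\le1.
\end{equation}
Below, differences are measured in units of any $\sigma\ge\min(\rho,\sqrt\gamma)$. Our contributions are the following.
\begin{itemize}
\item Lower bound. For all $K\ge2$ and $\delta\in(0,1]$, we construct two WLCMs with the same response law and different means, in which every two classes differ by $\delta$ on at least $c\,m^*(K,\delta)$ items.
\item Matching upper bound. If every two classes differ by $\delta$ on at least $C\,m^*(K,\delta)$ items, the model is identifiable, whatever the response distributions and the rank of $\Theta$. Given bounds on the means, variances and class proportions, $\Theta$ can then be estimated consistently with $J$ fixed.
\item Other distances. For the sum of the $p$-th powers of the differences, each truncated at one, the threshold has order $\log K$ when $p>1$ and $K^{1-p}$ when $0<p<1$. At $p=1$ our bounds differ by a factor $\log\log K$.
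\item A sharp constant. If $\gamma\le\sigma^2$ and every item separates all classes by $\delta$, the classical count $2K-1$ becomes $\min\{2K-1,4/\delta\}+O(1)$.
\end{itemize}

Section \ref{sec2} sets up the model, and Section \ref{sec3} presents the lower bound. Section \ref{sec4} gives the upper bounds and examples, and Section \ref{sec5} lists what remains open. The proofs are in the Appendix.

We write $[n]=\{1,\ldots,n\}$, $M'$ for the transpose of $M$, and $\|M\|_F$ for its Frobenius norm. For a signed measure $F$, put $F[h]=\int h\,dF$. Products and powers of vectors are taken entrywise. Logarithms are natural unless a base is shown. The letters $c$ and $C$, with or without subscripts, denote positive absolute constants.

\section{Weighted latent class model with fixed items}\label{sec2}
Throughout, $K\ge2$ is known. Subject $i$ belongs to class $\ell(i)\in[K]$. The responses $R(i,j)$ are independent, and $R(i,j)$ has law $F_{j\ell(i)}$, where $F_{jk}$ is an unknown law on $\R$ with mean $\Theta(j,k)$. In the examples of \citep{qing}, all $F_{jk}$ come from one family indexed by the mean. Our lower bounds have this form, while our upper bounds do not need it. Put $\rho=\max_{j,k}|\Theta(j,k)|$ and $\gamma=\max_{j,k}\mathrm{Var}(F_{jk})\in[0,\infty]$.

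If the class proportions are $\pi_1,\ldots,\pi_K>0$, a randomly chosen subject has the \emph{response law}
\begin{equation}\label{law}
\mu=\sum_{k=1}^K\pi_k\,F_{1k}\otimes\cdots\otimes F_{Jk}.
\end{equation}
\begin{defin}
The model is \emph{identifiable} if, apart from the order of its terms, (\ref{law}) is the only way to write $\mu$ as a mixture of at most $K$ product laws.
\end{defin}
\begin{rem}
Proposition 1 of \citep{qing} concerns recovery of $(Z,\Theta)$ from $\E R$. With $J$ fixed, each row is seen once and $\E R$ is not available. A growing sample reveals $\mu$ instead.
\end{rem}
\begin{assum}\label{scale}
The number $\sigma>0$ satisfies $\rho\le\sigma$ or $\gamma\le\sigma^2$.
\end{assum}
\begin{defin}
The model is \emph{$(m,\delta)$-separated} if, for all $k\ne l$, at least $m$ items $j$ satisfy $|\Theta(j,k)-\Theta(j,l)|\ge\delta\sigma$.
\end{defin}
The separating items may depend on the pair, and $J$ may be much larger than $m$. More generally, call $\psi:[0,\infty)\to[0,1]$ a \emph{gauge} if it is nondecreasing, $\psi(0)=0$ and $\psi(1)=1$. Define
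\[
D_\psi=\min_{k\ne l}\sum_{j=1}^J\psi\Big(\frac{|\Theta(j,k)-\Theta(j,l)|}{\sigma}\Big),
\qquad
\Lambda_K(\psi)=\sum_{0\le s\le\log_2K}\frac{2^s\psi(2^{-s})}{s+1}\ge1.
\]
Thus $(m,\delta)$-separation means $D_\psi\ge m$ for $\psi(t)=1\{t\ge\delta\}$.

\section{Separated models that cannot be identified}\label{sec3}
The lower bound uses signed responses in $\{-1,1\}$, as in Example 7 of \citep{qing}. For these, both alternatives in Assumption \ref{scale} hold with $\sigma=1$.
\begin{thm}\label{lower}
For every $K\ge2$ and $\delta\in(0,1]$ there are $J$, an integer $m\ge c\,m^*(K,\delta)$, and two $K$-class WLCMs with signed responses such that:
\begin{itemize}
\item both are $(m,\delta)$-separated with $\sigma=1$;
\item they have the same response law;
\item their matrices $\Theta$ are not equal up to a permutation of columns.
\end{itemize}
\end{thm}
The main case places the classes at $\delta$-separated points of an $r$-dimensional ball, which has room for about $\delta^{-r}$ of them. Each item measures one random direction. After normalization, the class laws are polynomials of degree $2J$ in the position. They therefore span about $(J/r)^r$ dimensions, and they are linearly dependent until $J$ has order $r/\delta$. Taking $\delta^{-r}\approx K$ gives (\ref{mstar}).

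\section{Theoretical properties of separated models}\label{sec4}
Our main result shows that no response distribution is worse than this construction by more than a constant factor.
\begin{thm}\label{upper}
Let Assumption \ref{scale} hold, and let $\psi$ be any gauge. If $D_\psi\ge C\Lambda_K(\psi)\log K$, then the WLCM is identifiable.
\end{thm}
\begin{cor}\label{sharp}
Under Assumption \ref{scale}, every $(m,\delta)$-separated WLCM with $\delta\in(0,1]$ and $m\ge C\,m^*(K,\delta)$ is identifiable.
\end{cor}
\begin{cor}\label{lp}
For $p>0$ let $\psi(t)=\min(1,t)^p$. Let $D_p^*(K)$ be the supremum of $D_\psi$ over all non-identifiable $K$-class WLCMs that satisfy Assumption \ref{scale}. With constants depending only on $p$,
\[
D_p^*(K)\asymp\log K\quad(p>1),\qquad D_p^*(K)\asymp K^{1-p}\quad(0<p<1).
\]
Moreover, $c\log K\le D_1^*(K)\le C\log K\,\log\log(8K)$.
\end{cor}

As in \citep{allman}, we prove Theorem \ref{upper} by finding three groups of items on which the class laws are linearly independent. Random test functions first reduce each item to one bounded coordinate. A linear dependence then says that the multilinear polynomials in half of these coordinates span a small space of functions on the classes. This remains true if we use fewer coordinates with proportionally higher degrees. An entropy inequality shows that the new space is nearly invariant under multiplication by high powers of the coordinates. Near invariance in turn forces two classes to be close. The entropy inequality is the source of the factor $\log(e/\delta)$.

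The same threshold governs estimation of $\Theta$. Fix $K$, $J$, $m$, $\delta\in(0,1]$, $\alpha\in(0,1/K)$ and finite $\bar\rho,\bar\gamma>0$, and put $\sigma=\min(\bar\rho,\sqrt{\bar\gamma})$. Let
\[
\mathcal R_N=\inf_{\hat\Theta}\sup\ \E\min_{\mathcal P}\|\hat\Theta-\Theta\mathcal P\|_F .
\]
Here $\mathcal P$ ranges over permutation matrices. The supremum is over all $(m,\delta)$-separated WLCMs with $\rho\le\bar\rho$, $\gamma\le\bar\gamma$ and $N_{\min}\ge\alpha N$.
\begin{cor}\label{estimation}
If $m\ge C\,m^*(K,\delta)$, then $\mathcal R_N\to0$ as $N\to\infty$. If $m\le c\,m^*(K,\delta)$, then $\liminf_N\mathcal R_N>0$ for some $J$ and $\alpha$ that depend only on $K$ and $\delta$.
\end{cor}

\begin{Ex}
Consider \textbf{binary responses}. Their variances are at most $1/4$, so we may take $\sigma=1/2$. The map $R\mapsto(1+R)/2$ carries Theorem \ref{lower} over to this case. Hence $m^*(K,\delta)$ is also the sharp order for the classical latent class model.
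\end{Ex}
\begin{Ex}
Consider \textbf{the setting of \citep{qing}}, where $B=\Theta/\rho$ has smallest singular value $\beta>0$. Any two columns of $B$ have squared distance at least $2\beta^2$. Corollary \ref{lp} with $p=2$ and $\sigma=\rho$ shows that $\beta^2\ge C\log K$ suffices for identifiability. This holds for every value of $\gamma$.
\end{Ex}
\begin{Ex}
Consider \textbf{small differences}, $\delta=K^{-1/2}$. The earlier criteria need order $K$ items, whereas $m^*\asymp\sqrt K$. Take signed responses with means in $\{0,\delta\}$ that form a code of constant relative distance on $J\asymp\sqrt K$ items. With a large enough constant, the model is identifiable. Yet the Kullback--Leibler divergence between any two classes is $O(K^{-1/2})$, so a subject's responses say almost nothing about the label.
\end{Ex}

When each item separates all the classes, a variance bound gives a sufficient number of items that does not depend on $K$.
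\begin{thm}\label{full}
Let $\delta\in(0,1]$. Consider WLCMs with $\gamma\le\sigma^2$ and $|\Theta(j,k)-\Theta(j,l)|\ge\delta\sigma$ for all $j$ and all $k\ne l$. All of them are identifiable if $J\ge\min\{2K-1,\,4\lfloor1/\delta\rfloor+4\}$. If $J\le\min\{2K-2,\,4/\delta-2\}$, two of them have the same response law and different sets of class means.
\end{thm}

\section{Conclusion and future work}\label{sec5}
We determined, up to absolute constants, on how many items the classes of a WLCM must differ by $\delta\sigma$ for the model to be identifiable under Assumption \ref{scale}. No rank condition and no growing signal are needed. Binary responses are already the worst case up to constants.

Three questions remain open. First, we have not removed the factor $\log\log K$ for $p=1$. Second, Corollary \ref{estimation} rests on compactness, so it gives neither a sample size nor an efficient algorithm. Third, the constants in Theorems \ref{lower} and \ref{upper} are far apart, and we have not tried to optimize them.

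\appendix
\section{Proofs}
\subsection{Proof of Theorem \ref{lower}}
\begin{proof}
For $t\in[-1,1]^J$, let $Q_t$ be the law of $J$ independent signs with means $t_1,\ldots,t_J$. We first find $n\le K+1$ points $t$ whose laws $Q_t$ are linearly dependent, such that any two points differ by at least $\delta$ in at least $c\,m^*$ coordinates.

\emph{Case 1: $K\le2/\delta$.} Take $J=K-1$ and the points $(u,\ldots,u)$ with $u\in\{-1,-1+2/K,\ldots,1\}$. The law is a polynomial of degree $K-1$ in $u$, so these $K+1$ laws are dependent. Any two points differ by at least $\delta$ in all $K-1\ge m^*/2$ coordinates.

\emph{Case 2: $\delta>1/40000$.} Here $m^*\le C\log K$. Take $J=\lfloor\log_2K\rfloor$. A Hamming ball of radius $J/20$ in $\{-1,0,1\}^J$ has at most $(40e)^{J/20}<(3/2)^J$ points. A greedy choice therefore gives $2^J+1$ points at pairwise Hamming distance more than $J/20$. Their laws lie in a space of dimension $2^J$.

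\emph{Case 3: $\delta\le1/40000$ and $K>2/\delta$.} Put
\[
r=\Big\lfloor\frac{\log K}{\log(1/\delta)}\Big\rfloor\ge1,\qquad d=\Big\lfloor\frac1{400\delta}\Big\rfloor\ge100,\qquad J=rd,\qquad n=\binom{2J+r}{r}+1 .
\]
Since $\binom{2J+r}r\le(3ed)^r<(10d)^r$, we have $n\le(10d)^r\le(40\delta)^{-r}\le K$. By comparing volumes, the ball of radius $1/8$ about the origin of $\R^r$ contains points $x_1,\ldots,x_n$ at pairwise distance at least $5\delta$. Let $a_1,\ldots,a_J$ be independent standard Gaussian vectors. Give point $k$ the coordinates $h(a_j'x_k)$, where $h(u)=2u/(1+u^2)$.

Fix $k\ne l$ and $j$. Chebyshev's inequality gives $\PP(|a_j'x_k|>1/2)\le1/16$, and likewise for $x_l$. The bound on the Gaussian density gives $\PP(|a_j'(x_k-x_l)|<5\delta/4)\le1/5$. The derivative of $h$ is at least $0.96$ on $[-1/2,1/2]$. Hence coordinate $j$ separates the pair by $\delta$ with probability at least $2/3$. By Hoeffding's inequality, some pair has fewer than $J/3$ such coordinates with probability at most
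\[
n^2e^{-2J/9}\le(100d^2e^{-2d/9})^r<1 .
\]
Fix an outcome in which no pair does. Note that $J/3\ge c\,m^*$.

A sign with mean $h(u)$ equals $\pm1$ with probability $(1\pm u)^2/(2(1+u^2))$. After multiplication by $\prod_j(1+(a_j'x)^2)$, the law attached to $x$ is thus a polynomial of degree at most $2J$ in $x\in\R^r$. So the $n$ laws span at most $n-1$ dimensions.

\emph{Building the two models.} If $n<K+1$, add points that vanish on the original coordinates. For each added point, add $J$ new coordinates in which it equals $1$ and all other points equal $0$. This preserves the separation and the dependence. We now have $K+1$ laws and a nontrivial relation $\sum_kw_kQ_k=0$. Since $\sum_kw_k=0$, there are $u,v$ with $w_u>0>w_v$. Take weights proportional to
\[
\max(w_k,0)+1\{k\ne u,v\}\qquad\text{and}\qquad\max(-w_k,0)+1\{k\ne u,v\}.
\]
The two mixtures are equal. The first uses exactly the points other than $v$, and the second uses exactly the points other than $u$.
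\end{proof}

\subsection{Proof of Theorem \ref{upper}}
We use the following result \citep[Theorem 2]{lovitz}, which contains Kruskal's theorem.
\begin{lem}[Lovitz and Petrov]\label{LP}
Let $x_k=x_{k1}\otimes\cdots\otimes x_{kq}$, $k\in[K]$, be nonzero product tensors, where $K\ge2$ and $q\ge3$. Let $d_j^S=\dim\mathrm{span}\{x_{kj}:k\in S\}$. Suppose that $2|S|\le1+\sum_j(d_j^S-1)$ for every $S\subseteq[K]$ with $|S|\ge2$. Then any expression of $\sum_kx_k$ as a sum of at most $K$ nonzero product tensors has the same terms.
\end{lem}

Four further lemmas are needed. For $\zeta_1,\ldots,\zeta_J\in\CC^n$ and a vector $d$ of nonnegative integers, let
\[
V(d)=\mathrm{span}\{\zeta_1^{\alpha_1}\cdots\zeta_J^{\alpha_J}:0\le\alpha_j\le d_j\text{ for all }j\},\qquad v(d)=\dim V(d).
\]
Write $e_j$ for the $j$-th unit vector. Part (2) of the next lemma is the entropy inequality mentioned in Section \ref{sec4}. The use of lexicographically first representations comes from the sumset argument of \citep{gmr}.
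\begin{lem}\label{box}
Let $q_j=v(d+e_j)-v(d)$. Then:
\begin{itemize}
\item[(1)] $v(d+ae_j)-v(d)\le aq_j$ for every integer $a\ge0$;
\item[(2)] $\sum_jq_j(d_j+1)\log(d_j+1)\le v(d)\log v(d)$.
\end{itemize}
\end{lem}
\begin{proof}
(1) Write $V(d)+\zeta_jV(d)=V(d)+Y$ with $\dim Y=q_j$. By induction, $V(d+ae_j)\subseteq V(d)+Y+\zeta_jY+\cdots+\zeta_j^{a-1}Y$.

(2) Order the exponents in the box $0\le\alpha\le d$ lexicographically. Let $\mathcal D$ consist of those whose monomial is not in the span of the earlier monomials of this box. Define $\mathcal D^+$ in the same way for the box of $d+e_j$. Then $|\mathcal D|=v(d)$ and $|\mathcal D^+|=v(d+e_j)$.

Suppose that $\alpha\le d$ and $\alpha\notin\mathcal D$. The relation that excludes $\alpha$ also shows $\alpha\notin\mathcal D^+$. Multiplying it by $\zeta_j$ shows $\alpha+e_j\notin\mathcal D^+$.

Now fix a line in direction $j$. Let $L\subseteq\{0,\ldots,d_j\}$ and $L^+\subseteq\{0,\ldots,d_j+1\}$ be the traces of $\mathcal D$ and $\mathcal D^+$ on it. Suppose that $L$ misses some $a\le d_j$. Then $a,a+1\notin L^+$. The map that sends $b$ to $b$ for $b<a$, and to $b-1$ for $b>a+1$, injects $L^+$ into $L$. If instead $L$ is full, then $|L^+|\le|L|+1$. Hence $\mathcal D$ contains at least $q_j$ full lines in direction $j$.

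Let $\alpha$ be uniform on $\mathcal D$, and let $H$ denote entropy. Then
\[
\sum_j\frac{q_j(d_j+1)}{v(d)}\log(d_j+1)\le\sum_jH(\alpha_j\mid\alpha_i,\ i\ne j)\le\sum_jH(\alpha_j\mid\alpha_i,\ i<j)=\log v(d).\qedhere
\]
\end{proof}

We next define a version of the logarithm of the dimension that gives every class the same weight. Let $V\subseteq\CC^n$ be a subspace that contains the all-ones vector. For $A\subseteq[n]$, let $r_V(A)$ be the dimension of the restriction of $V$ to $A$. Call $S\subseteq[n]$ a \emph{base} if $|S|=r_V(S)=\dim V$. Let $\mathcal B(V)$ be the convex hull of the indicator vectors of the bases, and put
\[
\Phi(V)=\max_{\lambda\in\mathcal B(V)}\frac1n\sum_{k=1}^n\log\lambda_k .
\]
Every index lies in a base, so $-\log n\le\Phi(V)\le0$. If $V\subseteq W$, every base of $V$ extends to a base of $W$, so $\Phi(V)\le\Phi(W)$. The maximizer is Fujishige's lexicographically optimal base \citep{fujishige}, and the scaling step in the next proof is Barthe's \citep{barthe}.
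\begin{lem}\label{potential}
Let $V$ be as above.
\begin{itemize}
\item[(1)] There are sets $A_u\subseteq[n]$, $u>0$, with $\int_0^\infty r_V(A_u)\,du\le n$, such that every $W\supseteq V$ satisfies
\[
\Phi(W)-\Phi(V)\le\frac1n\int_0^\infty\big(r_W(A_u)-r_V(A_u)\big)\,du .
\]
\item[(2)] There is a random pair $(k,l)\in[n]^2$ with $\PP(k=l)=\dim(V)/n$ such that
\[
\E|\xi_k-\xi_l|^2\le6\big(\Phi(W)-\Phi(V)\big)
\]
whenever $\xi\in\CC^n$ has entries of modulus one and $W\supseteq V+\xi V$.
\end{itemize}
\end{lem}
\begin{proof}
Let $\lambda$ and $\lambda^W$ be the maximizers for $V$ and $W$.

(1) Optimality of $\lambda$ gives $\sum_{k\in S}1/\lambda_k\le n$ for every base $S$ of $V$. The sets $A_u=\{k:1/\lambda_k>u\}$ are nested, so some base has $|S\cap A_u|=r_V(A_u)$ for all $u$. Hence $\int r_V(A_u)\,du\le n$. Also $\sum_{k\in A}\lambda_k^W\le r_W(A)$ for every $A$. Therefore
\[
n\big(\Phi(W)-\Phi(V)\big)\le\sum_k\frac{\lambda_k^W}{\lambda_k}-n\le\int r_W(A_u)\,du-\int r_V(A_u)\,du .
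\]

(2) Let the columns of $M$ be a linear basis of $V$. For $y\in\R^n$, put $T_y=\mathrm{diag}(e^{y_k/2})$, and let $P^y$ be the orthogonal projection onto $T_yV$. By the Cauchy--Binet formula,
\[
g(y):=\log\det(M^*T_y^2M)=\log\sum_{S\text{ base}}|\det M_S|^2\exp\Big(\sum_{k\in S}y_k\Big).
\]
The gradient of $g$ is the diagonal of $P^y$, so this diagonal lies in $\mathcal B(V)$. Since $\lambda\in\mathcal B(V)$, the smooth function $g(y)-\lambda'y$ is bounded below. Its gradient therefore tends to zero along some sequence of $y$. Along a subsequence, $P^y$ converges to an orthogonal projection $P$ with diagonal $\lambda$. Give the pair $(k,l)$ the probability $|P_{kl}|^2/(n\lambda_k)$. These numbers sum to one, and $\PP(k=l)=\sum_k\lambda_k/n=\dim(V)/n$.

Let $\tilde P^y$ and $Q^y$ be the orthogonal projections onto $T_y\xi V$ and $T_yW$. Then $\tilde P^y_{kl}=\xi_kP^y_{kl}\bar\xi_l$. The matrices $Q^y-P^y$ and $Q^y-\tilde P^y$ are orthogonal projections with the same diagonal. So the $k$-th row of each has squared norm $Q^y_{kk}-P^y_{kk}$. The triangle inequality gives
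\[
\sum_l|P^y_{kl}|^2|\xi_k-\xi_l|^2\le4(Q^y_{kk}-P^y_{kk}).
\]
The diagonal of $Q^y$ lies in $\mathcal B(W)$, so $\Phi(W)\ge n^{-1}\sum_k\log Q^y_{kk}$. Passing to the limit,
\[
\Phi(W)-\Phi(V)\ge\frac1n\sum_k\log(1+\varepsilon_k),\qquad\varepsilon_k=\frac1{4\lambda_k}\sum_l|P_{kl}|^2|\xi_k-\xi_l|^2\in[0,1].
\]
Finally, $\log(1+\varepsilon)\ge\varepsilon\log2$ on $[0,1]$, and $4/\log2<6$.
\end{proof}

Shifting the index in the definition of $\Lambda_K$ shows that, for every integer $b\ge0$,
\begin{equation}\label{dilate}
\Lambda_K\big(\psi(2^b\,\cdot)\big)\le3\cdot2^b\Lambda_K(\psi).
\end{equation}
\begin{lem}\label{core}
Let $z\in[-1,1]^{J\times K}$, and suppose that the vectors $\bigotimes_j(1,z_{jk})$, $k\in[K]$, are linearly dependent. Then for every gauge $\psi$ there are $k\ne l$ with $\sum_j\psi(|z_{jk}-z_{jl}|)\le C\Lambda_K(\psi)\log K$.
\end{lem}
\begin{proof}
Keep only the $n\ge2$ indices that occur in a fixed linear relation. Put $\zeta_{jk}=(1+\mathrm iz_{jk})/(1-\mathrm iz_{jk})$. Then $|\zeta_{jk}|=1$ and $|\zeta_{jk}-\zeta_{jl}|\ge|z_{jk}-z_{jl}|$. The vector $(1,\zeta_{jk})$ is a nonzero multiple of a fixed linear image of $(1,z_{jk})$. So there are nonzero $w_1,\ldots,w_n\in\CC$ with
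\begin{equation}\label{relation}
\sum_kw_k\prod_{j\in S}\zeta_{jk}=0\qquad\text{for all }S\subseteq[J].
\end{equation}
Only finitely many values of $\psi$ occur in the sum to be bounded. We may therefore lower $\psi$ so that it vanishes near zero.

\emph{Step 1: random degrees.} Put
\[
\Lambda=1+\sum_{2\le i<\log_2n}\frac{2^i\psi(2^{3-i})}{i},\qquad p_i=\frac{\psi(2^{3-i})}{4i\Lambda}\quad(2\le i<\log_2n).
\]
By (\ref{dilate}), $\Lambda\le C\Lambda_K(\psi)$. We will choose $p_1\in[1/8,1/4]$ in Step 2, and $p_0$ is the remaining mass. Draw $s_1,\ldots,s_J$ independently from $(p_i)$. Put $d_j=2^{s_j}-1$ and $V_s=V(d)$. Then $\E d_j\le1/2$.

Condition on all degrees except $d_j$. By Lemma \ref{box}(1), the expectation of $v(d)$ is at most the average of its values at $d_j=0$ and $d_j=1$. Replacing the degrees one at a time gives $\E\dim V_s\le\E\,v(1_S)$, where $S$ is a uniform subset of $[J]$. By (\ref{relation}), the spaces $V(1_S)$ and $V(1_{S^c})$ are orthogonal for the nondegenerate bilinear form $\sum_kw_kx_ky_k$. Their dimensions thus add up to at most $n$, and
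\begin{equation}\label{half}
\E\dim V_s\le n/2 .
\end{equation}

\emph{Step 2: increments of $\Phi$.} Let $\Delta_{ji}\ge0$ be the increase of $\Phi(V_s)$ when $s_j$ is changed from $i$ to $i+1$, with the other entries of $s$ fixed. It is independent of $s_j$. Put $H_i=\sum_j\E\Delta_{ji}$. If $2^i\ge n$, then $H_i=0$, because the powers of $\zeta_j$ of degree less than $n$ span all its powers.

Raising $s_j$ by one raises $d_j$ by $d_j+1$. Apply both parts of Lemma \ref{box} to the restrictions of the $\zeta_j$ to a set $A$. This gives
\[
\sum_js_j\big(r_{V_{s+e_j}}(A)-r_{V_s}(A)\big)\le r_{V_s}(A)\log_2n .
\]
Integrate over the sets $A_u$ of Lemma \ref{potential}(1). We get the first bound below, and its expectation is the second:
\begin{equation}\label{entropy}
\sum_js_j\Delta_{js_j}\le\log_2n,\qquad\sum_{i\ge1}i\,p_iH_i\le\log_2n .
\end{equation}
The expectation $\E\Phi(V_s)$ is a polynomial in $p_1$ with derivative $H_0$, and it takes values in $[-\log n,0]$. By the mean value theorem, we can choose $p_1\in[1/8,1/4]$ with $H_0\le8\log n$. Together with (\ref{entropy}), this yields
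\begin{equation}\label{Hsum}
\sum_{i\ge0}\psi(2^{3-i})H_i\le(16+4\Lambda)\log_2n .
\end{equation}

\emph{Step 3: a close pair.} Given $s$, draw $(k,l)$ from Lemma \ref{potential}(2) with $V=V_s$. By (\ref{half}), $\PP(k\ne l)\ge1/2$.

Let $t\ge0$ and $0\le a<2^t$ be integers. Then $V_s+\zeta_j^aV_s$ lies in the space obtained by raising $s_j$ to $\max(s_j,t)+1$. Hence
\[
\E\big(|\zeta_{jk}^a-\zeta_{jl}^a|^2\mid s\big)\le6\sum_{i=s_j}^{\max(s_j,t)}\Delta_{ji}\le6\Big(\sum_{i\le t}\Delta_{ji}+s_j\Delta_{js_j}\Big).
\]
If $|\omega|=1$ and $|\omega-1|\ge2^{2-t}$, then $|2^{-t}\sum_{a<2^t}\omega^a|\le1/2$. So the average of $|\omega^a-1|^2$ over $0\le a<2^t$ is at least one. Take $\omega=\zeta_{jk}\bar\zeta_{jl}$ and $t=u+3$, sum over $j$, and use (\ref{entropy}). For every integer $u\ge0$,
\[
\E\,\#\{j:|z_{jk}-z_{jl}|\ge2^{-u-1}\}\le6\Big(\sum_{i\le u+3}H_i+\log_2n\Big).
\]
We also have $\psi(x)\le\sum_{u\ge0}(\psi(2^{-u})-\psi(2^{-u-1}))1\{x\ge2^{-u-1}\}$. Combining these bounds with (\ref{Hsum}),
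\[
\E\sum_j\psi(|z_{jk}-z_{jl}|)\le6\Big(\sum_i\psi(2^{3-i})H_i+\log_2n\Big)\le C\Lambda_K(\psi)\log K .
\]
Since $\PP(k\ne l)\ge1/2$, the sum is at most twice this bound for some pair $k\ne l$.
\end{proof}

The last lemma reduces arbitrary laws of bounded variance to numbers in $[-1,1]$. Random intervals with random labels were used for heavy-tailed mixtures by Chaudhuri and Rao \citep{chaudhuri}. Here a small difference in means may be carried by rare, distant values, so we add random weights at many scales.
\begin{lem}\label{embed}
Let $F_1,\ldots,F_K$ have means $\theta_1,\ldots,\theta_K$ and variances at most one. There are random bounded Borel functions $f\ge1$ and $|g|\le f$ such that the numbers $z_k=F_k[g]/F_k[f]$ satisfy
\[
\PP\big(|z_k-z_l|\ge c_1\min(1,|\theta_k-\theta_l|)\big)\ge c_1\qquad\text{for all }k,l.
\]
\end{lem}
\begin{proof}
\emph{Construction.} For $i\ge1$, put $L_i=2^{\lceil100(3/2)^i\rceil}$ and $M_i=L_i^{1.8}$. For $i\le0$, put $M_i=1$. Since $1.8-3.6(2/3)^8>1.5$, we have
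\begin{equation}\label{scales}
M_s/M_{s-8}^2\ge c_0\,4^sL_{s+1}\qquad\text{for all }s\ge0 .
\end{equation}
Choose $T$ so large that, whenever $\theta_k\ne\theta_l$,
\begin{equation}\label{tail}
\int_{|x-\theta_k|\ge L_T^{0.9}}|x-\theta_k|\,d(F_k+F_l)\le|\theta_k-\theta_l|/8 .
\end{equation}
Let $U$ be uniform on $[0,L_T)$. For $i\in[T]$, the blocks of level $i$ are the intervals $U+L_i[a,a+1)$ with $a\in\mathbb Z$. These partitions are nested. Give each block an independent fair bit, and let $b_i(x)$ be the bit of the block of level $i$ that contains $x$. For $0\le s<T$, let $S_s=\{i\ge1:s-8<i\le s\}$, and put
\[
f_s=\frac{M_s}{M_{s-8}}\prod_{i\in S_s}b_i\prod_{s<i\le T}\Big(\frac{M_i}{M_{i-1}}\Big)^{b_i},\qquad f=f_0 .
\]
Then $0\le f_s\le f$. To each block $I$ of level $s+1$, with left endpoint $x_I$, attach the two \emph{tests}
\[
2^{-s-2}f_s(x)1_I(x)\qquad\text{and}\qquad2^{-s-2}f_s(x)1_I(x)\frac{x-x_I}{L_{s+1}} .
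\]
Let $g$ be the sum of all tests with independent random signs. Then $|g|\le f$.

Fix $F=F_k$ and $G=F_l$, and put $\theta=\theta_k$ and $\Delta=|\theta_k-\theta_l|$. We may assume $\Delta>0$. For a test $h$, put $D(h)=F[h]/F[f]-G[h]/G[f]$, and let $\eta=\max_h|D(h)|$. Given $U$ and the bits, $z_k-z_l$ is an absolutely convergent sum of the $D(h)$ with random signs. By symmetry, $|z_k-z_l|\ge\eta$ with conditional probability at least $1/2$. It remains to show that $\eta\ge\min(1/32,c\Delta)$ with probability at least $2^{-17}$.

\emph{A good shift.} Let $I_i$ be the block of level $i$ that contains $\theta$, and let $I_{T+1}=\R$. With probability at least $1-2\sum_iL_i^{-0.1}\ge1/2$, every $I_i$ contains $(\theta-L_i^{0.9},\theta+L_i^{0.9})$. Fix such a shift. On $I_1$ we have $f=f(\theta)$. On $I_{i+1}\setminus I_i$ we have $f(x)/f(\theta)\le M_i\le(x-\theta)^2$. Hence $F[f]\le2f(\theta)$. Chebyshev's inequality gives $F(I_1)\ge1/2$. So the test $h_0=f(\theta)1_{I_1}/4$ has $F[h_0]/F[f]\ge1/16$.

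If $G(I_1)=0$, then $\eta\ge1/16$. Otherwise put $\kappa=F(I_1)/G(I_1)\ge1/2$ and $\nu=F-\kappa G$. This signed measure does not depend on the bits. For every test $h$,
\[
\frac{\nu[h]}{F[f]}=D(h)-D(h_0)\frac{G[h]}{G[h_0]} .
\]
Suppose that $\eta\le1/32$. Then $G[h_0]\ge G[f]/32$, while $0\le G[h]\le G[f]/4$. So
\begin{equation}\label{tests}
|\nu[h]|\le18\,\eta f(\theta)\qquad\text{for every test }h .
\end{equation}

\emph{A scale that carries the mean.} By (\ref{tail}), $|\int_{I_T}(x-\theta)\,d\nu|\ge7\kappa\Delta/8-\Delta/8\ge\Delta/4$. Put $A_0=I_1$, and $A_s=I_{s+1}\setminus I_s$ for $1\le s<T$. Some $s$, which depends only on the shift, satisfies
\[
\Big|\int_{A_s}(x-\theta)\,d\nu\Big|\ge2^{-s-3}\Delta .
\]
For each $i\in S_s$, complementing all bits of level $i$ inside $A_s$ preserves their law. The $2^{|S_s|}\le2^8$ resulting versions of $\prod_{i\in S_s}b_i$ add up to one on $A_s$. So, with probability at least $2^{-8}$,
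\[
\Big|\int_{A_s}(x-\theta)\prod_{i\in S_s}b_i\,d\nu\Big|\ge2^{-s-11}\Delta .
\]
Independently, with probability at least $2^{-8}$, we have $b_i(\theta)=0$ for all $i\in S_s$. Suppose that both events occur. Then $f_s$ vanishes on $I_{s+1}\setminus A_s$. On $A_s$ it equals $\prod_{i\in S_s}b_i$ times a constant that is at least $f(\theta)M_s/M_{s-8}^2$. By (\ref{scales}),
\[
\Big|\int_{I_{s+1}}(x-\theta)f_s\,d\nu\Big|\ge c_0\,2^{s-11}L_{s+1}f(\theta)\Delta .
\]
The integrand is a combination of the two tests of $I_{s+1}$, with coefficients of absolute value at most $2^{s+2}L_{s+1}$. So either $\eta>1/32$, or (\ref{tests}) gives $\eta\ge c_02^{-14}\Delta/18$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{upper}]
Rescale so that $\sigma=1$. We may assume that $c_1=2^{-b}$ for an integer $b\ge0$. If $\gamma\le1$, apply Lemma \ref{embed} independently to each item to get $f_j$ and $g_j$. Otherwise $\rho\le1$, and we take $f_j=1$ and $g_j(x)=x$. In both cases $z_{jk}=F_{jk}[g_j]/F_{jk}[f_j]$ lies in $[-1,1]$. Assign each item independently and uniformly to one of three groups.

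Fix a group $\Gamma$ and a pair $k\ne l$. The sum $\sum_{j\in\Gamma}\psi(2^b|z_{jk}-z_{jl}|)$ has independent contributions in $[0,1]$, and its mean is at least $c_1D_\psi/3$. By Chernoff's inequality, it is below $c_1D_\psi/6$ with probability at most $\exp(-c_1D_\psi/24)$. We have $D_\psi\ge C\log K$ with $C$ large. By a union bound, there is an outcome in which all these sums are at least $c_1D_\psi/6$.

Fix this outcome. Lemma \ref{core} and (\ref{dilate}) show that the $K$ vectors $\bigotimes_{j\in\Gamma}(1,z_{jk})$ are linearly independent for each group, if $C$ is large enough. Integrating $\prod_{j\in S}g_j\prod_{j\in\Gamma\setminus S}f_j$, for all $S\subseteq\Gamma$, maps the law $\bigotimes_{j\in\Gamma}F_{jk}$ linearly to a positive multiple of the $k$-th vector. So these $K$ laws are linearly independent too.

Apply Lemma \ref{LP} with the three groups as factors, in the spaces spanned by the laws of the two mixtures being compared. Its condition reads $2|S|\le3|S|-2$, which holds for $|S|\ge2$. The terms of (\ref{law}) are therefore unique. Their total masses give the $\pi_k$, and their marginals give the $F_{jk}$.
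\end{proof}

\subsection{Proofs of Corollaries \ref{sharp}--\ref{estimation}}
\begin{proof}[Proof of Corollary \ref{sharp}]
Take $\psi(t)=1\{t\ge\delta\}$ and $u=\min(K,1/\delta)$. Then $\Lambda_K(\psi)\le Cu/\log(eu)$. The function $u/\log(eu)$ increases on $[1,\infty)$, so $\Lambda_K(\psi)\log K\le C\,m^*(K,\delta)$.
\end{proof}
\begin{proof}[Proof of Corollary \ref{lp}]
Here $\Lambda_K(\psi)=\sum_{s\le\log_2K}2^{(1-p)s}/(s+1)$. This is $O(1)$ for $p>1$, $O(\log\log(8K))$ for $p=1$, and $O(K^{1-p}/\log K)$ for $p<1$. Theorem \ref{upper} gives the upper bounds. Theorem \ref{lower} gives $D_p^*(K)\ge c\,\delta^pm^*(K,\delta)$. Take $\delta=1$ for $p\ge1$, and $\delta=1/K$ for $p<1$.
\end{proof}
\begin{proof}[Proof of Corollary \ref{estimation}]
Let $\mathcal C$ be the set of parameters $(\pi,(F_{jk}))$ that satisfy the constraints, with every $\pi_k\ge\alpha$. The moment bounds give tightness and uniform integrability. So $\mathcal C$ is compact under weak convergence, and $\Theta$ and $\mu$ are continuous on it.

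Choose continuous functions $h_1,h_2,\ldots$ from $\R^J$ to $[-1,1]$ that separate probability laws. Put $d(\mu,\tilde\mu)=\sum_a2^{-a}|\mu[h_a]-\tilde\mu[h_a]|$. Let $\mu$ be the response law whose weights are the actual class proportions. The empirical law $\hat\mu$ of the rows satisfies $\E\,d(\hat\mu,\mu)\le N^{-1/2}$. Choose a parameter in a countable dense subset of $\mathcal C$ that minimizes the distance to $\hat\mu$ up to $1/N$. Its response law has expected distance at most $3N^{-1/2}$ from $\mu$.

By compactness and Corollary \ref{sharp}, for each $\varepsilon>0$ there is $\eta>0$ with the following property. Two parameters in $\mathcal C$ whose response laws are within $\eta$ have mean matrices within $\varepsilon$, up to permutation. The loss is bounded on $\mathcal C$, so $\mathcal R_N\to0$.

For the converse, multiply the responses in Theorem \ref{lower} by $\sigma$. Let $\alpha$ be half the smallest class weight in the two models. Let $2\varepsilon>0$ be the distance between their mean matrices up to permutation. If the labels are drawn independently from the class weights, then $R$ has the same law in both models. Any estimator thus has loss at least $\varepsilon$ with probability at least $1/2$ in one of them. In both models, $N_{\min}\ge\alpha N$ with probability tending to one. Hence $\liminf_N\mathcal R_N\ge\varepsilon/2$.
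\end{proof}

\subsection{Proof of Theorem \ref{full}}
The following lemma is in the spirit of Videnskii's bound for positive operators of finite rank \citep{videnskii}.
\begin{lem}\label{spline}
Let $G_0,\ldots,G_d$, $d\ge2$, have variances at most one and means $t_0<\cdots<t_d$. Suppose that the first and last gaps exceed $1$ and that all other gaps exceed $2$. Then the laws are linearly independent.
\end{lem}
\begin{proof}
It suffices to find, for any signs $\epsilon_0,\ldots,\epsilon_d$, a function $h$ with $\epsilon_iG_i[h]>0$ for all $i$. Choose $r>1$ so that the first and last gaps exceed $r$ and the others exceed $2r$. Put $h(t_i)=\epsilon_ir^2$ for $0<i<d$.

Between two consecutive such points of equal sign, let $h$ be constant. If the signs differ, let $h$ equal $\epsilon_i(r^2-(x-t_i)^2)$ on $[t_i,t_i+r]$. Let it equal $\epsilon_{i+1}(r^2-(x-t_i-2r)^2)$ on $[t_i+r,t_i+2r]$, and keep it constant from there to $t_{i+1}$. To the right of $t_{d-1}$, let $h$ be constant if $\epsilon_d=\epsilon_{d-1}$. Otherwise follow the first parabola up to $t_{d-1}+r$ and continue along its tangent. Define $h$ symmetrically to the left of $t_1$.

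The derivative of $h$ is $2$-Lipschitz and has absolute value at most $2r$. At every interior $t_i$, and at an end whose sign agrees with its neighbor's, $h$ equals $\epsilon_ir^2$ and has zero derivative. For such $i$ we get $\epsilon_ih(x)\ge r^2-(x-t_i)^2$ for all $x$. So $\epsilon_iG_i[h]\ge r^2-1>0$. If $\epsilon_d\ne\epsilon_{d-1}$, the bound on the derivative gives $\epsilon_dh(x)\ge2r(x-t_{d-1}-r)$ for all $x$. Then $\epsilon_dG_d[h]>0$. The left end is symmetric.
\end{proof}
\begin{proof}[Proof of Theorem \ref{full}]
Rescale so that $\sigma=1$, and put $a=\lfloor1/\delta\rfloor+1$, so that $a\delta>1$. Fix an item $j$ and a set $S$ of at least two classes. Let $d=d_j^S\ge2$ be the dimension spanned by their laws on this item.

Suppose that $|S|>2a(d-1)$. Sort the classes by their means, and select the positions $0,a,3a,\ldots,(2d-3)a,(2d-2)a$. By Lemma \ref{spline}, these $d+1$ laws are linearly independent, a contradiction. Thus $d_j^S-1\ge\max\{1,|S|/(2a)\}$. The condition of Lemma \ref{LP} follows if $J\ge2K-1$ or $J\ge4a$.

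The converse uses the classical example for binomial mixtures \citep{teicher,tahmasebi}. Let $n\in\{J+1,J+2\}$ be odd, so that $n\le\min\{2K-1,4/\delta\}$. For $0\le i\le n$, let $Q_i$ be the law of $J$ independent signs with mean $-1+2i/n$. It is a polynomial of degree $J<n$ in $i$. Hence $\sum_i(-1)^i\binom niQ_i=0$.

The even terms and the odd terms give two equal mixtures. Each has $(n+1)/2\le K$ classes, with gaps $4/n\ge\delta$. To reach $K$ classes, add to both mixtures the same classes with constant responses $3,5,\ldots$. All these laws belong to the family that rounds its mean at random to the two nearest odd integers. Their variances are at most one.
\end{proof}

\end{document}
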